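# Nominal models for robust CVaR portfolio choice under moment ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the worst-case Conditional Value-at-Risk (CVaR) over an ambiguity set equals the ordinary CVaR under a single return distribution, for all long–short portfolios and all confidence levels. We treat sets in which the mean is known and the $p$-th absolute central moment of the return of each portfolio $x$ is bounded by $\sigma(x)^p$, where $\sigma$ is a norm. For $1<p\le2$, such a distribution exists if and only if $\sigma$ embeds isometrically in $L_p$. In this range, the best factor within which one distribution approximates the worst-case CVaR of the centered loss is exactly the least distortion of an embedding of $\sigma$ in $L_p$, even if only levels close to one are considered. The key step shows that the extremal univariate law is a scale mixture of $p$-stable laws. For $p>2$, a distribution that is exact at all levels exists if and only if $\sigma$ is Euclidean and the number of assets is at most a finite threshold. This threshold is at least three precisely when $p\le5/2$.

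**Keywords** Robust portfolio choice · Conditional Value-at-Risk · Value-at-Risk · Distributional robustness · Stable laws · Embeddings in $L_p$

**Mathematics Subject Classification** 91G10 · 60E07 · 46B04

## 1 Introduction

Paç and Pınar (2014), following Chen et al. (2011), study portfolio choice when only the mean and covariance of returns are known. Per unit of standard deviation, their robust CVaR and robust Value-at-Risk (VaR) at level $\theta$ have the coefficients
$$\sqrt{\frac{\theta}{1-\theta}}\qquad\text{and}\qquad\frac{2\theta-1}{2\sqrt{\theta(1-\theta)}} .$$
The second comes from exchanging a maximum over distributions with an arg min. That exchange is not valid: the worst-case VaR has the first coefficient (El Ghaoui et al. 2003; Lotfi and Zenios 2018). The two numbers are, however, the CVaR and the VaR of a scaled Student law with two degrees of freedom. Since this law has an elliptical version in every dimension, both formulas hold exactly, for all portfolios at once, in a single market model. That model has infinite variance and lies outside the ambiguity set. The purpose of this paper is to determine which moment ambiguity sets can be replaced by one *nominal model* in this way, and how large the error is when they cannot.

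For a single loss the corresponding construction is known. Mao et al. (2023) aggregate a set of univariate laws into its supremum in increasing convex order, and compute this supremum for mean–variance sets. Khribch and Chérief-Abdellatif (2026) do so for classes defined by a tail envelope. Univariate bounds under a $p$-th moment constraint appear in Cornilly et al. (2018) and Pesenti et al. (2024). Applied to portfolios, these results give one law for each portfolio, and do not say whether those laws are the projections of one joint law. Geometrically, we are asking whether the closed convex hull of a family of lift zonoids (Koshevoy and Mosler 1998) is again a lift zonoid. In probabilistic terms, we ask whether a particular univariate law has an $n$-dimensional version in the sense of Eaton (1981). Stable laws are the classical source of such versions (Bretagnolle et al. 1966). The idea of deriving an $L_p$ embedding from such structure is also known; see Koldobsky (2011) and Kalton and Zymonopoulou (2011). Our main contribution is the converse for the laws that arise in robust CVaR, which makes the embedding condition exact.

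Section 2 sets up the problem. Section 3 solves it for moment orders $1<p\le2$, including the optimal approximation factor. Section 4 shows that for every $p>2$ exact nominal models cease to exist in high dimension, so that the mean–covariance model is the borderline case. Section 5 treats specific ambiguity sets and mean return ambiguity.

## 2 Robust CVaR and min–max VaR under a moment bound

There are $n$ risky assets with random return vector $\xi$ and a riskless asset with return $R$. A portfolio is any $x\in\mathbb R^n$, and its loss is $-x^T\xi-R(1-x^Te)$, where $e$ is the vector of ones. Fix $\mu\in\mathbb R^n$. Up to a deterministic term, the loss equals the centered loss $Y_x=-x^T(\xi-\mu)$. For an integrable law $\pi$ of $\xi$ and $0<\theta<1$, put (Rockafellar and Uryasev 2000)
$$F^\pi_\theta(x,\gamma)=\gamma+\frac{\mathbb E_\pi(Y_x-\gamma)_+}{1-\theta},\qquad \mathrm{CVaR}^\pi_\theta(x)=\min_\gamma F^\pi_\theta(x,\gamma).$$
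The CVaR is the average of the quantile function of $Y_x$ over $(\theta,1)$. For an ambiguity set $\mathbb D$, let $\mathrm{RCVaR}_\theta(x)=\sup_{\pi\in\mathbb D}\mathrm{CVaR}^\pi_\theta(x)$.

Let $1<p<\infty$, and let $\sigma$ be a norm on $\mathbb R^n$ with dual norm $\sigma^*$. There are two natural ways to bound the $p$-th moment:
$$\mathbb D^s=\{\pi:\ \mathbb E_\pi\xi=\mu,\ \mathbb E_\pi\,\sigma^*(\xi-\mu)^p\le1\},$$
$$\mathbb D^w=\{\pi:\ \mathbb E_\pi\xi=\mu,\ \mathbb E_\pi|Y_x|^p\le\sigma(x)^p\text{ for all }x\}.$$
Clearly $\mathbb D^s\subset\mathbb D^w$. Define
$$L(a)=\big(a^{1-p}+(1-a)^{1-p}\big)^{-1/p},\qquad \kappa_p(\theta)=\frac{L(1-\theta)}{1-\theta}.$$
We say that a set $\mathbb D$ of laws with mean $\mu$ is *of type $(p,\sigma)$* if
$$\mathrm{RCVaR}_\theta(x)=\kappa_p(\theta)\,\sigma(x)\qquad\text{for all }x\text{ and }\theta. \tag{1}$$
By Chen et al. (2011), the set with known covariance $\Sigma\succ0$ is of type $(2,\sqrt{x^T\Sigma x})$. The following is the standard extension.

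**Lemma 1** *Every set $\mathbb D$ with $\mathbb D^s\subset\mathbb D\subset\mathbb D^w$ is of type $(p,\sigma)$.*

*Proof* Let $\mathbb EY=0$, $\mathbb E|Y|^p\le1$ and $a=1-\theta$. On a suitable probability space, $a\,\mathrm{CVaR}_\theta(Y)=\mathbb E[Y1_A]=:y$ for an event $A$ of probability $a$. Jensen's inequality on $A$ and its complement gives $|y|^p(a^{1-p}+(1-a)^{1-p})\le1$, so $y\le L(a)$. Equality holds for the variable $Y$ that equals $L(a)/a$ on $A$ and $-L(a)/(1-a)$ elsewhere. Choose $v$ with $\sigma^*(v)=1$ and $x^Tv=\sigma(x)$. Then $\xi=\mu-Yv$ has its law in $\mathbb D^s$ and attains the bound. □

We need a parametrization of $L$. Throughout, $m=p-1$. For $u\in\mathbb R$, let
$$a=\frac{e^{-u}}{2\cosh u},\qquad w=\frac{\sinh pu}{p\cosh u},\qquad \varrho=\frac{\cosh u}{\cosh mu},\qquad z=L'(a).$$

**Lemma 2** *With this notation,*
$$L=\frac{\varrho^{1/p}}{2\cosh u},\qquad z=m\,w\,\varrho^{1+1/p},\qquad -LL''=m(1+w^2)\varrho^{2+2/p}, \tag{2}$$
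$$\frac{dz}{du}=\frac{m(1+w^2)\varrho^{2+1/p}}{\cosh u}. \tag{3}$$

*Proof* Write $L=W^{-1/p}$. With derivatives taken in $a$,
$$W=2(2\cosh u)^{m}\cosh mu,\qquad W'=-2m(2\cosh u)^p\sinh pu,$$
$$W''=2pm(2\cosh u)^{p+1}\cosh (p+1)u .$$
The first two identities follow from $L'=-LW'/(pW)$. Differentiating again gives $-LL''=z^2\big(pWW''/W'^2-p-1\big)$. Since $\cosh mu\,\cosh(p+1)u=\sinh^2pu+\cosh^2u$, the bracket equals $(1+w^{-2})/m$. This proves the third identity for $u\ne0$, and hence for $u=0$ by continuity. Finally, (3) follows from $da/du=-1/(2\cosh^2u)$. □

Thus $L$ is strictly concave and symmetric about $1/2$, and it vanishes at $0$ and $1$. Let $Z_p$ have quantile function $\theta\mapsto L'(1-\theta)$. It is symmetric, its CVaR is $\kappa_p(\theta)$, and its distribution function and density at $z$ are
$$\Phi(z)=\tfrac12+\tfrac12\tanh u,\qquad g(z)=-1/L''(a). \tag{4}$$
Moreover $L'(a)\sim(m/p)\,a^{-1/p}$ as $a\downarrow0$, so $\mathbb E|Z_p|^s$ is finite exactly for $s<p$ among positive $s$.

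For integrable $Y$ one has $\mathbb E(Y-\gamma)_+=\sup_\theta(1-\theta)(\mathrm{CVaR}_\theta(Y)-\gamma)$. Exchanging two suprema in (1) therefore gives
$$\sup_{\pi\in\mathbb D}\mathbb E_\pi(Y_x-\gamma)_+=\mathbb E(\sigma(x)Z_p-\gamma)_+ .$$
Hence the minimizer of $\gamma\mapsto\sup_\pi F^\pi_\theta(x,\gamma)$ is $\sigma(x)L'(1-\theta)$. We call it the *min–max VaR*. For $p=2$ it is the robust VaR of Paç and Pınar.

**Definition** Let $C\ge1$ and $0\le\theta_0<1$. An integrable law $Q$ on $\mathbb R^n$ is a *$C$-nominal model above $\theta_0$* if
$$\mathrm{RCVaR}_\theta(x)\le\mathrm{CVaR}^Q_\theta(x)\le C\,\mathrm{RCVaR}_\theta(x)\qquad\text{for all }x\in\mathbb R^n,\ \theta\in(\theta_0,1). \tag{5}$$
It is an *exact nominal model* if this holds with $C=1$ and $\theta_0=0$.

For a set of type $(p,\sigma)$, exactness means that under $Q$ every $Y_x$ has the law of $\sigma(x)Z_p$. An exact model is therefore unique, by the Cramér–Wold theorem, and its VaR is the min–max VaR.

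## 3 Nominal models for moments of order at most two

Call $\tau$ an *$L_p$-norm* if $\tau(x)^p=\int|x^Tv|^p\,\nu(dv)$ for a finite measure $\nu$ on the Euclidean unit sphere. Equivalently, $\tau(x)^p=\mathbb E|x^T\eta|^p$ for some random vector $\eta$. The distortion of $\sigma$ in $L_p$ is
$$d_p(\sigma)=\min\{C:\ \sigma\le\tau\le C\sigma\text{ for some }L_p\text{-norm }\tau\}.$$
It is finite because the Euclidean norm is an $L_p$-norm. The minimum is attained by weak compactness of the admissible measures $\nu$.

**Theorem 1** *Let $1<p\le2$, let $\mathbb D$ be of type $(p,\sigma)$, and let $0\le\theta_0<1$. A $C$-nominal model above $\theta_0$ exists if and only if $C\ge d_p(\sigma)$. In particular, an exact nominal model exists if and only if $\sigma$ is an $L_p$-norm.*

For $\mathbb D^w$, this says that one law reproduces all worst-case CVaRs precisely when one law attains all the $p$-th moment bounds.

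The construction rests on the next result. Let $S_p$ have characteristic function $e^{-|t|^p}$, and let $T_p$ have the Student density proportional to $(1+z^2)^{-(p+1)/2}$. A *scale mixture* of a variable is its product with an independent positive variable.

**Theorem 2** *For $1<p\le2$, $Z_p$ is distributed as a scale mixture of $T_p$, and also as a scale mixture of $S_p$.*

*Proof* For $p=2$ we have $z=\sinh u$, so (4) shows that $Z_2$ has the law of $T_2$. We may therefore assume $p<2$ in Steps 1–3.

*Step 1: two estimates in a half-strip.* Let
$$\Pi=\{u=\alpha+i\beta:\ \alpha>0,\ 0<\beta<\pi/2\}.$$
On $\overline\Pi\setminus\{0,i\pi/2\}$, the functions $\sinh pu$, $\cosh u$ and $\cosh mu$ do not vanish, and their arguments lie in $[0,\pi)$. Thus (2) defines a branch of $\log z$ that is continuous on this set and holomorphic in $\Pi$. Formula (3) remains valid in $\Pi$.

We first claim that
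$$\operatorname{Re}w>0\quad\text{and}\quad\operatorname{Im}w>0\qquad\text{in }\Pi. \tag{6}$$
Indeed,
$$2p|\cosh u|^2w=\sinh\big((p+1)\alpha+im\beta\big)+\sinh\big(m\alpha+i(p+1)\beta\big).$$
The imaginary part is at least
$$\cosh m\alpha\,[\sin m\beta+\sin(p+1)\beta]=2\cosh m\alpha\,\sin p\beta\,\cos\beta>0 .$$
Since $\sinh(p+1)\alpha\ge\frac{p+1}{m}\sinh m\alpha$, the real part is at least
$$\frac{2\sinh m\alpha}{m}\,\big[\cos m\beta+m\cos p\beta\cos\beta\big].$$
This is positive because $0<m<1$ and $\cos m\beta>\cos\beta>0$. So (6) holds. In particular $1+w^2\ne0$, and by (3), $dz/du\ne0$ in $\Pi$.

Next we examine $\arg z=\operatorname{Im}\log z$ on the boundary. It equals $0$ on the bottom side and $\pi/2$ on the left side. On the top side $u=\alpha+i\pi/2$, put $\vartheta=m\pi/2$. There $\arg\cosh u=\pi/2$ and
$$\arg w=\arctan(\tanh p\alpha\,\tan\vartheta)>\arctan(\tanh m\alpha\,\tan\vartheta)=\arg\cosh mu=:\varphi .$$
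Since $\varphi<\pi/2$, it follows that
$$\arg z=\arg w+(1+1/p)(\pi/2-\varphi)>\pi/2 .$$
Finally, $|z|\to0$ as $u\to0$ or $u\to i\pi/2$, and $|z|$ is of order $e^{2\alpha/p}$ as $\alpha\to\infty$.

*Step 2: inversion.* Let $\Omega=\{u\in\Pi:0<\arg z<\pi/2\}$. By the boundary behavior just established, $\log z$ is a proper map from $\Omega$ to the strip $\{0<\operatorname{Im}\zeta<\pi/2\}$. It is locally biholomorphic, so it is a covering map. The strip is simply connected, and hence every component of $\Omega$ is mapped biholomorphically onto it.

Since $dz/du>0$ on the positive real axis, one component adjoins that axis. It provides a continuation of the real inverse $z\mapsto u$ to the open first quadrant, with values in $\Pi$.

For $s>0$, define
$$B(s)=\frac{w^2}{1+w^2}\qquad\text{at }z=\sqrt s .$$
Then $B>0$, $B(0+)=0$ and $B(\infty)=1$. By (6), $B$ continues holomorphically to the upper half-plane and maps it into itself. A nonnegative function on $(0,\infty)$ with this continuation property and a finite limit at zero has the form
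$$k_0+k_1s+\int\frac{sy}{1+sy}\,\omega(dy),$$
with $k_0,k_1\ge0$ and $\omega$ a measure on $(0,\infty)$ (Schilling et al. 2012, Theorem 6.2). The two limits of $B$ force $k_0=k_1=0$ and make $\omega$ a probability measure.

*Step 3: the Student mixture.* Let $M(s)$ be the value of $L$ at $z=\sqrt s$, and put $b=m/2$. Since $dL/dz=-zg(z)$, we have $M'(s)=-g(\sqrt s)/2$. By (2) and (4),
$$-\frac{M'(s)}{M(s)}=\frac1{-2LL''}=b\,\frac{B(s)}s .$$
Integrating from $M(0)=L(1/2)=1/2$ gives
$$2M(s)=\exp\Big(-b\int\log(1+sy)\,\omega(dy)\Big). \tag{7}$$
The right side is the Laplace transform of a generalized gamma convolution. It is known to equal $\mathbb E(1+sD)^{-b}$ for some random variable $D\ge0$ (Bondesson 1992; James et al. 2008), and we recall why.

If $\omega$ has finitely many atoms $y_i$ with weights $\omega_i$, the right side of (7) is the Laplace transform of $\sum y_iG_i$, where the $G_i$ are independent gamma variables of shapes $b\omega_i$. Their sum $G$ has shape $b$ and is independent of $D=\sum y_iG_i/G$, which proves the claim. For general $\omega$, approximate $y$ from below by an increasing sequence of simple functions, and take a subsequential limit of the laws of $D$ on $[0,\infty]$. The limits $M(0+)=1/2$ and $M(\infty)=0$ show that $0<D<\infty$ almost surely.

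Differentiating $2M(s)=\mathbb E(1+sD)^{-b}$ yields
$$g(z)=b\,\mathbb E\big[D(1+Dz^2)^{-(p+1)/2}\big].$$
This is a mixture of the densities of the variables $T_p/\sqrt D$, with mixing weights proportional to $\sqrt D$.

*Step 4: $T_p$ is a scale mixture of $S_p$ for $1<p\le2$.* We use the usual method for moments of gamma type, and claim no novelty for this step. For $0\le r<1$, the Student and stable moment formulas (for the latter see Zolotarev 1986) are
$$\mathbb E|T_p|^{-r}=\frac{\Gamma(\frac{1-r}2)\,\Gamma(\frac{p+r}2)}{\sqrt\pi\,\Gamma(\frac p2)},\qquad \mathbb E|S_p|^{-r}=\frac{2^{-r}\,\Gamma(\frac{1-r}2)\,\Gamma(1+\frac rp)}{\sqrt\pi\,\Gamma(1+\frac r2)} .$$
With $c=p/2$, their ratio is $2^rJ(r/p)$, where
$$J(y)=\frac{\Gamma(1+c+cy)\,\Gamma(1+cy)}{\Gamma(1+c)\,\Gamma(2+y)} .$$
From $(\log\Gamma)''(y)=\int_0^\infty te^{-yt}(1-e^{-t})^{-1}dt$ we obtain
$$(\log J)''(y)=\int_0^\infty te^{-yt}k(t)\,dt,\qquad k(t)=\frac{e^{-t/c}(1+e^{-t})}{1-e^{-t/c}}-\frac{e^{-2t}}{1-e^{-t}} .$$
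Since $1/c\le2$, we have $e^{-t/c}\ge e^{-2t}$ and $1-e^{-2t}\ge1-e^{-t/c}$. Hence $k\ge0$. Also $\int_0^\infty tk(t)\,dt<\infty$, and
$$\log J(y)=J'(0)\,y+\int_0^\infty(e^{-yt}-1+yt)\,\frac{k(t)}t\,dt .$$
By the Lévy–Khintchine formula, $J(y)=\mathbb Ee^{-yV}$ for all $y\ge0$ and some infinitely divisible $V$. Take $V$ independent of $S_p$. The symmetric variables $T_p$ and $\frac12e^{V/p}S_p$ have the same absolute moments of orders in $(-1,0]$, so they have the same law. Combining this with Step 3 completes the proof. □

*Proof of Theorem 1* Suppose that $\sigma\le\tau\le C\sigma$ for an $L_p$-norm $\tau$. Since $p\le2$, there is a symmetric stable vector $S$ with $\mathbb Ee^{ix^TS}=e^{-\tau(x)^p}$ (Bretagnolle et al. 1966). Theorem 2 provides $\Lambda>0$ such that $\Lambda S_p$ has the law of $Z_p$. Take $\Lambda$ independent of $S$, and let $Q$ be the law of
$$\xi=\mu+\Lambda S. \tag{8}$$
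Then $Y_x$ has the law of $\tau(x)Z_p$. So $\mathrm{CVaR}^Q_\theta(x)=\kappa_p(\theta)\tau(x)$, and (5) holds at all levels.

Conversely, let $Q$ satisfy (5), and fix $\theta_1\in(\theta_0,1)$. Let $q_x$ be the quantile function of $Y_x$ under $Q$, and let $q$ be that of $Z_p$. Then
$$\sigma(x)\int_\theta^1q\ \le\ \int_\theta^1q_x\ \le\ C\sigma(x)\int_\theta^1q\qquad(\theta_1\le\theta<1).$$
By the Hardy–Littlewood–Pólya inequality, the integrals over $(\theta_1,1)$ of any nonnegative, nondecreasing convex function of $\sigma(x)q$, $q_x$ and $C\sigma(x)q$ are ordered in the same way. Apply this to $t\mapsto t_+^s$ with $1\le s<p$, and put $I_s=\int_{\theta_1}^1q_+^s$. This gives
$$\sigma(x)^sI_s\le\int_{\theta_1}^1(q_x)_+^s\le C^s\sigma(x)^sI_s .$$
On $(0,\theta_1)$ we have $q_x\le\mathrm{CVaR}^Q_{\theta_1}(x)\le C\sigma(x)\kappa_p(\theta_1)$. Adding the resulting estimates for $x$ and $-x$, we obtain
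$$\sigma(x)^s\le\frac{\mathbb E_Q|Y_x|^s}{2I_s}\le C^s\sigma(x)^s\Big(1+\frac{\kappa_p(\theta_1)^s}{I_s}\Big). \tag{9}$$

In polar coordinates the middle term is $\int|x^Tv|^s\,\nu_s(dv)$, for a measure $\nu_s$ on the unit sphere. The masses of these measures are bounded, as one sees by summing (9) over the coordinate vectors and using $\sum_i|v_i|^s\ge1$. As $s\uparrow p$, we have $I_s\to\infty$. A weak limit point of $\nu_s$ therefore defines an $L_p$-norm $\tau$ with $\sigma\le\tau\le C\sigma$. □

## 4 Moments of order greater than two

Above $p=2$, being an $L_p$-norm is no longer sufficient. A second obstruction appears, which depends on the number of assets.

**Theorem 3** *Let $p>2$, and let $\mathbb D$ be of type $(p,\sigma)$.*

1. *Every $C$-nominal model above $0$ has $C\ge d_2(\sigma)$. Such a model exists with $C=K_p\,d_2(\sigma)$, where $K_p$ depends only on $p$.*
2. *There is a finite integer $n(p)\ge1$, depending only on $p$, such that an exact nominal model exists if and only if $\sigma$ is Euclidean and $n\le n(p)$.*
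3. *One has $n(p)\ge3$ if and only if $p\le5/2$.*

*Proof* 1. Now $\mathbb EZ_p^2<\infty$. Applying the Hardy–Littlewood–Pólya inequality on $(0,1)$ with $t\mapsto t_+^2$, for both $x$ and $-x$, gives
$$\sigma(x)^2\le\mathbb E_QY_x^2/\mathbb EZ_p^2\le C^2\sigma(x)^2 .$$
The middle term is a quadratic form, so $C\ge d_2(\sigma)$.

For the upper bound, consider the ratio $\mathrm{CVaR}_\theta(T_p)/\kappa_p(\theta)$. It is continuous, positive and symmetric about $\theta=1/2$, and it has a finite positive limit as $\theta\uparrow1$. It is therefore bounded away from zero and infinity. Choose a Euclidean norm $\tau$ with $\sigma\le\tau\le d_2(\sigma)\sigma$, and take a suitable multiple of the multivariate Student law whose projections are distributed as $\tau(x)T_p$.

2. By part 1, exactness forces $\sigma$ to be Euclidean. After a translation and a linear change of variables, an exact model is a spherical law with marginal $Z_p$. Projections of spherical laws are spherical, so the dimensions in which such a law exists form an initial segment containing $1$. We show that this segment is finite.

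Write $g(z)=\phi(z^2)$. By (3) and (4), $\phi$ is analytic near zero, say $\phi(s)=\sum_j(-1)^jc_js^j$ with $c_0>0$. If a spherical law with marginal $Z_p$ exists in dimension $2j+1\ge3$, then $\phi$ is a positive mixture of the functions $(1-s/r^2)_+^{j-1}$, which describe the marginals of uniform laws on spheres (Schoenberg 1938). The $j$-th forward differences of these functions have sign $(-1)^j$, so $c_j\ge0$. It thus suffices to show that some $c_j$ is negative.

Suppose that all $c_j\ge0$. Let $u=it$ with $0\le t<t_*:=\pi/(2m)$, and note that $t_*<\pi/2$. Then $\varrho=\cos t/\cos mt>0$ and $w=i\sin pt/(p\cos t)$. Moreover
$$0\le\sin pt=\sin mt\cos t+\cos mt\sin t\le2\cos t<p\cos t ,$$
so $1+w^2>0$. By (2) and (3), $z=iy(t)$ with $y'(t)>0$. Also $y(t)\to\infty$ as $t\uparrow t_*$, since $\varrho\to\infty$ and $\sin pt_*=\cos t_*>0$.

Consequently $y\mapsto\frac12\tan t(y)$ is real analytic and bounded on $[0,\infty)$. By (4), its Taylor series at zero is $\sum_jc_jy^{2j+1}/(2j+1)$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive endpoint. Our series therefore converges everywhere. Its sum is at least $c_0y$, which contradicts boundedness.

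3. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. By Khintchine's theorem on unimodal laws, $n(p)\ge3$ if and only if $g$ is nonincreasing on $(0,\infty)$. Put
$$t_1=\tanh u,\qquad t_2=\tanh mu,\qquad A=p^2(1-t_2^2)+(t_1+t_2)^2 .$$
By (2) and (4), $1/g$ is a constant multiple of $A\,(\cosh u)^{3+1/p}(\cosh mu)^{-1/p}$. Using $t_1'=1-t_1^2$ and $t_2'=m(1-t_2^2)$, we find
$$\frac{pA}{p+1}\,\frac{d}{du}\log\frac1g=p^2(1-t_2^2)\big(3t_1-(2p-3)t_2\big)+(t_1+t_2)^3. \tag{10}$$
For $u>0$ we have $t_2\le mt_1$, because $m>1$. Hence $3t_1-(2p-3)t_2\ge p(5-2p)t_1$, and (10) is positive when $p\le5/2$. When $p>5/2$, its right side is $p^3(5-2p)u+O(u^3)$, which is negative for small $u>0$. □

In particular, a fourth-moment set of the form $\mathbb D^s$ or $\mathbb D^w$ has no exact nominal model once there are three risky assets, whatever the norm. We have not determined $n(p)$ beyond parts 2 and 3.

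## 5 Particular ambiguity sets and mean return ambiguity

Theorem 1 gives the following answers for common descriptions of moment information. The "best factor" is the least $C$ in (5), which does not depend on $\theta_0$.

**Corollary 1** *Let the mean be $\mu$, and let $1<p\le2$.*

1. *Let $\eta_1,\dots,\eta_N$ be observed residuals spanning $\mathbb R^n$. Impose $\mathbb E|Y_x|^p\le N^{-1}\sum_i|x^T\eta_i|^p$ for all $x$. The exact nominal model is*
$$\xi=\mu+\Lambda N^{-1/p}\sum_{i=1}^N S^{(i)}\eta_i ,$$
*where the $S^{(i)}$ are copies of $S_p$, $\Lambda$ is as in (8), and all are independent.*
2. *Let the covariance range over a compact set $\mathcal U$ of positive definite matrices. An exact nominal model exists if and only if $\max_{\Sigma\in\mathcal U}x^T\Sigma x$ is a quadratic form. The best factor is the Banach–Mazur distance from the square root of this function to the Euclidean norm, and is at most $\sqrt n$.*
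3. *Impose $\mathbb E\|\xi-\mu\|_{r^*}^p\le1$, where $1\le r\le2$ and $1/r+1/r^*=1$. The best factor is $1$ if $r\ge p$, and $n^{1/r-1/p}$ if $r<p$.*
4. *Impose only the marginal bounds $\mathbb E|\xi_i-\mu_i|^p\le s_i^p$, with $s_i>0$. The best factor is $n^{1-1/p}$.*

*Proof* Part 1 is (8). In part 2, the set is of type $(2,\sigma)$ with $\sigma(x)^2=\max_{\Sigma\in\mathcal U}x^T\Sigma x$. The $L_2$-norms are the Euclidean ones, and the bound $\sqrt n$ is John's theorem.

In part 3, $\sigma=\|\cdot\|_r$. This is an $L_p$-norm if $r=p$. It is also one if $p<r\le2$, as one sees by taking $\eta$ with independent symmetric $r$-stable coordinates. Now let $r<p$. The norm $\tau=n^{1/r-1/p}\|\cdot\|_p$ gives the upper bound. For the lower bound, let $\sigma\le\tau\le C\sigma$ with $\tau$ an $L_p$-norm, and let $\varepsilon$ be a vector of independent random signs. Since $p\le2$, we have $\mathbb E|\varepsilon^Tv|^p\le\sum_i|v_i|^p$. With $e_i$ the coordinate vectors, it follows that
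$$n^{p/r}\le\mathbb E\,\tau(\varepsilon)^p\le\sum_i\tau(e_i)^p\le C^pn .$$

In part 4, the set lies between $\mathbb D^s$ and $\mathbb D^w$ for $\sigma(x)=\sum_is_i|x_i|$, by Minkowski's inequality. This norm is isometric to $\|\cdot\|_1$, so the computation for $r=1$ applies. □

Finally, let the mean $\bar\mu$ range over a compact set $U$, such as the ellipsoid of Paç and Pınar, and translate $\mathbb D$ accordingly. The worst-case CVaR of the full loss becomes
$$-R+\max_{\bar\mu\in U}\big[-(\bar\mu-Re)^Tx\big]+\kappa_p(\theta)\sigma(x).$$
If $\mathbb D$ has an exact nominal model, this is the worst-case CVaR over the translates of that model, so only the mean ambiguity remains. It cannot in turn be absorbed into a single law at all levels unless $U$ is a point. Indeed, as $\theta\downarrow0$, the CVaR under any one law tends to an affine function of $x$, while the expression above has an affine limit only when $U$ is a singleton.
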